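# The Exact Phase Transition for Simultaneous State and Sparse Input Recovery of Gaussian Linear Systems by $\ell_1$-Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The initial state and sparse inputs of a linear dynamical system can often be recovered from its outputs by a linear program. Simulations on random systems show a phase transition in the sparsity level, which existing conditions do not locate. We determine it exactly for time-invariant systems with Gaussian state and input matrices, noiseless outputs, and inputs with random supports and signs. The dimensions and the sparsity grow proportionally, with fewer outputs than states or inputs. We provide (1) the threshold at every fixed horizon, given by a scalar dynamic program, (2) the threshold for growing, subexponential horizons, which lies strictly below the static Donoho–Tanner threshold, (3) a proof that between these two thresholds the error decays exponentially away from the ends of the horizon, and (4) optimal time weights in closed form.

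## I. INTRODUCTION

Strong observability asks whether the outputs of a system determine its state when the inputs are unknown. With fewer outputs than inputs this generically fails, and a structural assumption such as sparsity is needed. Consider the linear dynamical system (LDS) $\Sigma=(A,\Psi,C)$,

$$x_{k+1}=Ax_k+\Psi u_k,\qquad y_k=Cx_k,\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m,\ y_k\in\mathbb R^p,$$

where each $u_k$ has $s$ nonzero entries. The stacked outputs $Y_N=(y_0,\dots,y_N)$ and inputs $U_N=(u_0,\dots,u_{N-1})$ satisfy $Y_N=\mathcal O_Nx_0+\Gamma_NU_N$, where $\mathcal O_N$ is the observability matrix and $\Gamma_N$ is block Toeplitz. Sefati, Cowan and Vidal [2] proposed the program

$$\min_{x_0,U_N}\ \|U_N\|_1\quad\text{s.t.}\quad Y_N=\mathcal O_Nx_0+\Gamma_NU_N. \tag{$D_1$}$$

In static sparse recovery, the nullspace property characterizes the matrices for which $\ell_1$-minimization succeeds. The Donoho–Tanner (DT) threshold [7]–[9] says exactly how many Gaussian measurements a typical signal needs. For $(D_1)$, the first question was settled by Poe, Mallada and Vidal [1], following sufficient conditions based on coherence [2] and restricted isometry [3]. They also gave a necessary condition on $C\Psi$ and a sufficient condition on the problem with $N=1$. Their experiments on Gaussian systems show a transition, and a gap between the two conditions that widens with $n$. Later work treats invertibility [4] and Bayesian algorithms [5]; see [6] for a survey. A related model, in which past inputs are read from the final state, was studied by methods of statistical physics in [10]. To our knowledge, the transition of $(D_1)$ at linear sparsity has not been determined.

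There are two obstacles. The unknown state couples all time steps, and the same random matrices act at every step, so Gordon's comparison inequality [11] does not apply directly. We overcome both for the Gaussian model of Section II-C, where $p/m\to\delta\in(0,1)$, $(n-p)/m\to\gamma>0$ and $s/m\to\varepsilon$. Writing $\varepsilon_{\rm DT}(\delta)$ for the static threshold, our contributions are as follows.

1. For each fixed $N$, an explicit $\varepsilon_N$ such that $(D_1)$ recovers the state and a random sparse input with high probability if $\varepsilon<\varepsilon_N$, and fails if $\varepsilon>\varepsilon_N$ (Theorem 1). The formula covers arbitrary time weights.
2. The optimal weights, which attain the threshold $\varepsilon_{\rm DT}(\delta-\gamma/N)$ (Proposition 3).
3. The threshold $\varepsilon_\infty=\lim\varepsilon_N$ for $N\to\infty$ with $\log N=o(m)$, including the choice $N=n$ made in [1]. It satisfies $\varepsilon_{\rm DT}(\delta-\gamma)<\varepsilon_\infty<\varepsilon_{\rm DT}(\delta)$ (Theorem 2).
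4. A second transition, exactly at $\varepsilon_{\rm DT}(\delta)$, for approximate recovery away from the ends of the horizon (Theorem 3).

The main step shows that time invariance has no asymptotic effect on the search for a dual certificate. It uses Gaussian conditioning [17], [18] and a symmetry of the model. An analogous equivalence of tied and untied weights is known for kernels of recurrent networks [19]. We then follow the convex Gaussian min-max argument [12], in its version for independent matrices [13], [14]. A recent extension to matrix variables [15] handles reused matrices through a matrix-valued auxiliary problem, whereas our reduction leads to scalars. Passing from inexact certificates to exact recovery is an idea of [20], and a similar step appears in [16].

## II. PRELIMINARIES

### A. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $(a;b)$ for vertical concatenation. An event holds *with high probability* (w.h.p.) if its probability is at least $1-e^{-cm}$ for some $c>0$ and all large $m$. Constants $c,C$ do not depend on $m$, and $o_P(1)$ denotes convergence to zero in probability. We use freely that a matrix with $O(m)$ rows and columns and i.i.d. $\mathcal N(0,1/n)$ entries has bounded norm w.h.p.

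### B. The Donoho–Tanner Threshold

For $\varepsilon\in(0,1)$ and $g\sim\mathcal N(0,1)$, define

$$J_\varepsilon(\tau,w)=\varepsilon(\tau^2+w^2)+(1-\varepsilon)\,\mathbb E(\tau|g|-w)_+^2,\qquad \Phi_\varepsilon(x)=\inf_{\tau\ge0}\,[J_\varepsilon(\tau,1)-x\tau^2].$$

The DT curve is $\delta_{\rm DT}(\varepsilon)=\min_{\tau>0}J_\varepsilon(\tau,1)/\tau^2$ [9]. It is an increasing bijection of $(0,1)$ with $\delta_{\rm DT}(\varepsilon)>\varepsilon$. Let $\varepsilon_{\rm DT}$ be its inverse, extended by zero to $x\le0$. The following facts are immediate from the definitions.

- $\Phi_\varepsilon(x)$ is nonincreasing in $x$, finite for $x<1$, and $-\infty$ for $x\ge1$. It is jointly concave, hence continuous for $x<1$.
- For $x<1$, $\Phi_\varepsilon(x)$ has the sign of $\varepsilon-\varepsilon_{\rm DT}(x)$.
- For $\varepsilon'>\varepsilon$,

$$J_{\varepsilon'}(\tau,w)\ge J_\varepsilon(\tau,w)+(\varepsilon'-\varepsilon)w^2,\qquad \Phi_{\varepsilon'}\ge\Phi_\varepsilon+\varepsilon'-\varepsilon. \tag{1}$$

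### C. Random Linear Dynamical Systems with Sparse Inputs

Fix a gain $\rho>0$. The matrices $A$ and $\Psi$ are independent, with i.i.d. $\mathcal N(0,\rho^2/n)$ and $\mathcal N(0,1/n)$ entries respectively. The matrix $C$ has rank $p$ and is independent of them. This is the ensemble of [1], except that we control the spectral radius by $\rho$ instead of by conditioning.

The sign patterns of the $u_k$ are independent of each other and of $\Sigma$. Each has a uniformly random support of size $s$ and uniformly random signs. The magnitudes and $x_0$ are arbitrary. With $r=n-p$, we let $m\to\infty$ and

$$p/m\to\delta\in(0,1),\qquad r/m\to\gamma\in(0,\infty),\qquad s/m\to\varepsilon\in(0,1).$$

Put $\nu=\delta+\gamma$. Given fixed weights $w_k>0$, let $(D_w)$ be $(D_1)$ with objective $\sum_kw_k\|u_k\|_1$. The program *succeeds* if the true pair $(x_0,U_N)$ is its unique solution. It *fails* if the true pair is not a solution.

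**Definition 1 (Dynamic threshold).** A *path* is a sequence $f_0=1$, $f_1,\dots,f_{N-1}\in(0,1)$, $f_N=0$. For $0\le k<N$, put

$$\delta_k=\delta-\gamma(f_k-f_{k+1}),\qquad \beta_k=\prod_{j=1}^k\vartheta(f_j),\qquad \vartheta(f)=\frac{\rho^2(\delta+\gamma f)(1-f)}{\nu f}.$$

Define

$$M_N(\varepsilon)=\sup_{\text{paths}}\frac{\sum_k\beta_kw_k^2\,\Phi_\varepsilon(\delta_k)}{\sum_k\beta_kw_k^2},\qquad \varepsilon_N=\sup\big(\{0\}\cup\{\varepsilon:M_N(\varepsilon)<0\}\big).$$

Informally, $f_k$ is the fraction of the hidden state that is unresolved at time $k$, and $\delta_km$ is the number of equations left for $u_k$.

By (1), $M_N(\varepsilon)<0$ for $\varepsilon<\varepsilon_N$, and $M_N(\varepsilon)\ge\varepsilon-\varepsilon_N$ for $\varepsilon>\varepsilon_N$. The *linear path* $f_k=1-k/N$ gives

$$\varepsilon_N\le\varepsilon_{\rm DT}(\delta-\gamma/N). \tag{2}$$

For $(D_1)$, the threshold can be found from the scalar recursion

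$$V_1(f)=\Phi_\varepsilon(\delta-\gamma f),\qquad V_{j+1}(f)=\sup_{f'}\big[\Phi_\varepsilon(\delta-\gamma f+\gamma f')+\vartheta(f')V_j(f')\big],$$

where $f'\in(0,1)$ and $\delta-\gamma f+\gamma f'<1$. Indeed, $V_N(1)=\sup\sum_k\beta_k\Phi_\varepsilon(\delta_k)$ and $\sum_k\beta_k\ge1$, so $V_N(1)$ is negative below $\varepsilon_N$ and positive above it.

## III. NECESSARY AND SUFFICIENT CONDITIONS FOR RECOVERY AT A FIXED HORIZON

### A. Null Trajectories and Certificates

Choose orthonormal coordinates in which $\ker C=\{0\}\times\mathbb R^r$. This preserves the law of $(A,\Psi)$. Let $G$ consist of the last $r$ columns of $A/\rho$ followed by $\Psi$. It is an $n\times(r+m)$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries.

Two trajectories have the same outputs exactly when their state differences have the form $(0;z_k)$. With input differences $h_k$, the dynamics then read

$$G(\rho z_k;h_k)=(0;z_{k+1}). \tag{3}$$

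A solution of (3) for $i\le k<j$ is a *null trajectory on $[i,j]$*.

A *dual sequence* consists of $\mu_k\in\mathbb R^r$, $\lambda_k\in\mathbb R^p$ and $v_k\in\mathbb R^m$. We write $q_k=(\lambda_k;\mu_{k+1})$ and call $e_k=G^\top q_k-(\mu_k/\rho;v_k)$ its *residuals*. Pairing (3) with $q_k$ and summing gives

$$\sum_{k=i}^{j-1}\langle v_k,h_k\rangle=\langle\mu_j,z_j\rangle-\langle\mu_i,z_i\rangle-\sum_{k=i}^{j-1}\langle e_k,(\rho z_k;h_k)\rangle. \tag{4}$$

By linear programming duality, a feasible pair with inputs $\hat u_k$ solves $(D_w)$ if and only if it has a *certificate*. This is a dual sequence with zero residuals, $\mu_0=\mu_N=0$, and $v_k\in w_k\,\partial\|\hat u_k\|_1$.

We first need a quantitative form of joint injectivity.

**Lemma 1.** Fix $L\ge1$. Let $a,b=O(m)$ and $\sigma\le b$ be integers with $\liminf\,(L(a-\sigma)-r)/m>0$. Let $G'$ be $(a+r)\times(r+b)$ with i.i.d. $\mathcal N(0,1/n)$ entries. Then w.h.p., all $z_0,\dots,z_L\in\mathbb R^r$ and all $\sigma$-sparse $h_0,\dots,h_{L-1}\in\mathbb R^b$ satisfy

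$$\max_k\{\|z_k\|,\|h_k\|\}\le C\max_k\|G'(\rho z_k;h_k)-(0;z_{k+1})\|.$$

*Proof.* Normalize the left side to $1$, call the maximum on the right the *defect*, and put $X_k=(\rho z_k;h_k)$. Suppose a fixed matrix $X$ has $l\le L$ columns and smallest singular value at least $c$. Bounding the Gaussian density of $G'X$ gives, for any fixed $Z$,

$$\mathbb P(\|G'X-Z\|_F\le t)\le(Ct)^{l(a+r)}, \tag{5}$$

where $C$ depends on $c$ but not on $t$.

The $\sigma$-sparse unit vectors have a $t$-net of size $2^b(3/t)^\sigma$. The upper right $a\times b$ block of $G'$ maps each net point to a vector of norm $O(t)$ with probability at most $(Ct)^a$. Since $a-\sigma\ge cm$, a small fixed $t$ shows that this block is w.h.p. bounded below on $\sigma$-sparse vectors. A defect of at most $t$ then gives $\|h_k\|,\|z_{k+1}\|\le C(\|z_k\|+t)$, and so $1\le C(\|z_0\|+t)$. Hence there is $t_0>0$ such that a defect of at most $t_0$ forces $\|X_0\|\ge t_0$.

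Let $d_l$ be the distance from $X_l$ to the span of $X_0,\dots,X_{l-1}$. We successively choose $t_1\ge\dots\ge t_L>0$, with $t_1\le t_0$, so that w.h.p. no sequence has all of the following properties:

- its defect is at most $t_l$;
- $d_i\ge t_i$ for $i<l$;
- $d_l<t_l$, in case $l<L$.

For such a sequence, $X=[X_0,\dots,X_{l-1}]$ has bounded norm and Gram determinant $\prod_{i<l}d_i^2$. Its smallest singular value is therefore bounded below independently of $t_l$. Also, $G'X$ is within $Ct_l$ of $[(0;z_1),\dots,(0;z_l)]$.

If $l<L$, then $z_l$ is within $t_l/\rho$ of a combination of $z_0,\dots,z_{l-1}$ with bounded coefficients. The pairs $(X,z_l)$ allowed by the last two properties thus have a $Ct_l$-net of size $2^{bl}(C/t_l)^{l(r+\sigma)+l}$. If $l=L$, they have one of size $2^{bL}(C/t_L)^{L(r+\sigma)+r}$. The exponent in (5) exceeds these exponents by $l(a-\sigma-1)$ and $L(a-\sigma)-r$ respectively, and both differences are at least $cm$. The union bound is $C^mt_l^{cm}$, which is at most $e^{-m}$ for small $t_l$.

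A sequence with defect at most $t_L$ has the three properties for some $l$: take the first $l$ with $d_l<t_l$, or $l=L$ if there is none. Hence w.h.p. every defect exceeds $t_L$. ∎

**Corollary 1.** The following hold w.h.p., with constants independent of $i,j,N$.

(a) Fix $L$ with $L(\delta-\varepsilon)>\gamma$. For every null trajectory on $[i,j]$ with $j-i\ge L$, and all sets $S_k$ of size at most $s$,

$$\sum_{k=i}^{j}\|z_k\|+\sum_{k=i}^{j-1}\|h_k\|\le\frac{C_0}{\sqrt m}\sum_{k=i}^{j-1}\|(h_k)_{S_k^c}\|_1. \tag{6}$$

(b) Every certificate satisfies $\|q_k\|\le K_0\sqrt m\max_jw_j$.

*Proof.* (a) Choose $\iota>0$ with $L(\delta-\varepsilon-\iota)>\gamma$. Let $h_k'$ retain the entries of $h_k$ in $S_k$ and the $\lceil\iota m\rceil$ largest other entries. Then $\|h_k-h_k'\|\le\|(h_k)_{S_k^c}\|_1/\sqrt{\iota m}$. Apply Lemma 1 to $(z,h')$ on windows of length $L$ that cover each step of $[i,j]$ once or twice, and sum.

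(b) Extend the certificate by zeros beyond time $N$. Permuting the blocks of $G^\top$ gives an $(m+r)\times(r+p)$ matrix $G'$ with

$$G'(\rho\mu_{k+1};\rho\lambda_k)-(0;\mu_k)=(\rho v_k;0).$$

Apply Lemma 1 in reversed time, with $a=m$, $b=\sigma=p$ and $L(1-\delta)>\gamma$. ∎

### B. Removing Time Invariance

Fix a window $[0,L]$, a radius $K$ and a margin $\eta\in[0,1)$. Declare each end of the window *closed* or *free*. Let $\mathcal Q$ be the compact convex set of dual sequences satisfying:

- $\|q_k\|\le K\sqrt m$ and $\|\mu_0\|\le K\sqrt m$;
- $\mu$ vanishes at each closed end;
- $v_{k,i}=w_k\operatorname{sign}u_{k,i}$ on the support of $u_k$, and $|v_{k,i}|\le(1-\eta)w_k$ elsewhere.

With $\mathcal X=\{(X_k):\sum_k\|X_k\|\le1\}$, define

$$\mathcal E(G_0,\dots,G_{L-1})=\min_{Q\in\mathcal Q}\max_{X\in\mathcal X}\mathcal L(Q,X),\qquad \mathcal L=\frac1{\sqrt m}\sum_k\langle X_k,\,G_k^\top q_k-(\mu_k/\rho;v_k)\rangle.$$

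Write $\mathcal E$ for the value when every $G_k=G$. It is the least possible value of $\max_k\|e_k\|/\sqrt m$. Write $\mathcal E^{\rm ind}$ for the value with independent copies of $G$. Taking $q_k=0$ and $\mu_0=0$ shows that both lie in $[0,\max w_k]$.

**Lemma 2.** For each $t>0$, $|\mathcal E-\mathbb E\mathcal E|\le t$ w.h.p.

*Proof.* Given the inputs, $\mathcal E$ is $K$-Lipschitz in $G$, so Gaussian concentration applies. The columns of $\Psi$ are exchangeable, so the conditional mean depends only on the empirical law of the rows of the $m\times L$ sign matrix. Changing $j$ rows changes $\mathcal E$ by at most $2\max w_k\sqrt{j/m}$. Finally, the empirical law is w.h.p. within any fixed distance of its limit, by Hoeffding's inequality for sampling without replacement, applied one column at a time. ∎

**Lemma 3 (Untying).** $\mathbb E\mathcal E-\mathbb E\mathcal E^{\rm ind}\to0$.

*Proof. Step 1: finitely many queries suffice.* For independent $G_k$, run $T$ steps of simultaneous projected gradient descent and ascent on $\mathcal L$, in the variables $(Q/\sqrt m,X)$. Use step size $T^{-1/2}$ and start at the points nearest the origin. The diameters and, w.h.p., the gradients are bounded. Adding the two regret bounds for online gradient descent [21] shows that the averaged iterates satisfy

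$$\max_X\mathcal L(\bar Q,X)-\min_Q\mathcal L(Q,\bar X)\le C/\sqrt T. \tag{7}$$

The algorithm makes $2LT$ queries in a fixed order. Each is a *right query* $G_kx$ or a *left query* $G_k^\top q$, and we call $k$ its *label*.

*Step 2: a coupling.* Attach to query $t$ a fresh vector $\omega_t\sim\mathcal N(0,I/n)$ of the dimension of its answer. For a set $I$ of queries, build a matrix $G^I$ by processing $t\in I$ in order. Let $E$ and $F$ be the spans of the earlier right and left query vectors in $I$.

- For a right query, let $d_t$ be its normalized component orthogonal to $E$, and add the term $P_F^\perp\omega_td_t^\top$.
- For a left query, let $d_t$ be its normalized component orthogonal to $F$, and add the term $d_t\omega_t^\top P_E^\perp$.

Set $d_t=0$ if the component vanishes. At the end, add $P_F^\perp G'P_E^\perp$, where $G'$ is a fresh copy of $G$.

Later terms annihilate earlier query vectors, so each query can be answered as it arrives. Moreover, for a unit vector $d\perp E$,

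$$P_F^\perp G'P_E^\perp=P_F^\perp(G'd)d^\top+P_F^\perp G'P_{E+\mathbb Rd}^\perp,$$

and the two summands are independent. The same holds on the left. Backward induction on $t$ shows that, given the past, the remaining terms sum to a matrix distributed as $P_F^\perp G'P_E^\perp$, independently for disjoint sets $I$. Thus $G^I$ has the law of $G$ and is independent of the input signs, and disjoint sets give independent matrices.

Realize $G_k$ from the queries with label $k$, and let these matrices drive the algorithm. Realize $G$ from the set of all queries. From now on, $d_t$ denotes the direction computed within its own label.

*Step 3: different labels are nearly orthogonal.* Take independent uniform $O_0,\dots,O_L\in O(r)$, $O_k'\in O(p)$, and signed permutations $\Pi_k$ of $\mathbb R^m$. Put

$$R_k=\operatorname{diag}(O_k,\Pi_k),\qquad R_k'=\operatorname{diag}(O_k',O_{k+1}).$$

Apply $\Pi_k$ to the sign pattern of $u_k$. Apply $R_k$ or $R_k'$ to each $\omega_t$ with label $k$, according to whether it answers a left or a right query. This preserves the joint law of the signs and the $\omega_t$.

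The gradient steps, projections and construction of the $G_k$ commute with this action, under which $G_k$ becomes $R_k'G_kR_k^\top$. Hence each $d_t$ with label $k$ also transforms by $R_k$ or $R_k'$. For $k\ne l$, the matrices $R_k,R_l$ are independent, and for fixed $y,y'$,

$$\mathbb E\langle R_ky,R_ly'\rangle^2\le\frac{\|y\|^2\|y'\|^2}{\min(p,r,m)}.$$

The same holds for $R_k',R_l'$. Therefore any two of the vectors $d_t,\omega_t$ that lie on the same side of $G$ and have different labels have inner product $o_P(1)$.

*Step 4: transfer.* By Step 3, orthogonalizing across all labels changes each $d_t$ by $o_P(1)$. The projection of $\omega_t$ on a subspace of bounded dimension determined by the past is also $o_P(1)$.

Let $W_t=\omega_td_t^\top$ for right queries and $W_t=d_t\omega_t^\top$ for left queries. Up to $o_P(1)$ in norm, $G$ equals $\sum_tW_t$ plus its final term. Likewise, $G_k$ equals the sum over label $k$ plus its final term. Both final terms annihilate the query vectors with label $k$. Applying Step 3 to the remaining $W_t$ gives

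$$\|(G-G_k)\bar X_k\|+\|(G-G_k)^\top\bar q_k\|/\sqrt m=o_P(1).$$

Replacing every $G_k$ by $G$ thus changes each of the two terms in (7) by $o_P(1)$. These terms bracket $\mathcal E^{\rm ind}$ before the replacement and $\mathcal E$ after it. Hence $|\mathcal E-\mathcal E^{\rm ind}|\le C/\sqrt T+o_P(1)$. Both values are bounded, so we may take expectations, let $m\to\infty$, and then let $T\to\infty$. ∎

### C. Reduction to Scalar Inequalities

Introduce nonnegative variables $\tau_k,\kappa_k,c_k$ for $0\le k<L$ and $a_k,b_k$ for $0\le k\le L$, with $a=b=0$ at each closed end. Define

$$\begin{aligned}
E_k&=\gamma(\tau_k-a_k)^2+\gamma b_k^2+J_\varepsilon(\tau_k,w_k),\\
F_k&=\delta c_k^2+\rho^2\gamma(a_{k+1}^2+b_{k+1}^2)-\nu\tau_k^2,\\
H_k&=E_k+\nu\kappa_k^2-2\kappa_k(\delta c_k+\rho\gamma b_{k+1}).
\end{aligned}$$

A *strict solution* is a point at which all $F_k$ and $H_k$ are negative.

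**Lemma 4.** (a) If a strict solution exists, then $\mathbb E\mathcal E\to0$ for some $\eta>0$ and $K$. For a solution and weights that are constant in $k$, these $\eta$ and $K$ do not depend on $L$.

(b) Let $\eta=0$. There is a point with entries at most $B$ at which $F_k\le0$ and $H_k\le B\liminf\mathbb E\mathcal E$ for all $k$. The constant $B$ depends only on $\delta,\gamma,\rho,K$ and $\max w_k$.

*Proof.* We use Gordon's inequality [11] in the following form. Let $Y,Y'$ be continuous centered Gaussian processes on a product of compact sets. Suppose $\mathbb EY_{ij}Y_{i'j'}\ge\mathbb EY'_{ij}Y'_{i'j'}$, with equality when $i=i'$. Then $\mathbb E\min_i\max_j(Y+\phi)\ge\mathbb E\min_i\max_j(Y'+\phi)$ for every continuous deterministic $\phi$.

Condition on the inputs. With independent standard Gaussian $g_k\in\mathbb R^{r+m}$, $\xi_k\in\mathbb R^n$ and $g_k'\in\mathbb R$, put

$$Y=\sum_k\Big[\langle X_k,G_k^\top q_k\rangle+\frac{g_k'\|X_k\|\|q_k\|}{\sqrt n}\Big],\qquad Y'=\sum_k\frac{\|q_k\|\langle g_k,X_k\rangle-\|X_k\|\langle\xi_k,q_k\rangle}{\sqrt n}.$$

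Their covariances differ by

$$\frac1n\sum_k\big(\|X_k\|\|X_k'\|-\langle X_k,X_k'\rangle\big)\big(\|q_k\|\|q_k'\|-\langle q_k,q_k'\rangle\big)\ge0,$$

which vanishes if $Q=Q'$ or $X=X'$. The terms with $g'_k$ contribute $O(m^{-1/2})$ after normalization.

Gordon's inequality with $i=Q$ bounds $\mathbb E\mathcal E^{\rm ind}$ below by the auxiliary min-max, up to $o(1)$. For an upper bound, exchange min and max in the bilinear function $\mathcal L$, and apply the inequality with $i=X$ to the negated processes. This gives the auxiliary max-min, which is at most the auxiliary min-max. With Lemma 3, we obtain $\mathbb E\mathcal E=\mathbb E\mathcal E^{\rm aux}+o(1)$, where

$$\mathcal E^{\rm aux}=\frac1{\sqrt m}\min_{\mathcal Q}\max_k\Big(\|\tau_kg_k-(\mu_k/\rho;v_k)\|-\frac{\langle\xi_k,q_k\rangle}{\sqrt n}\Big)_+,\qquad\tau_k=\frac{\|q_k\|}{\sqrt n}. \tag{8}$$

This quantity also lies in $[0,\max w_k]$.

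Split $g_k=(g_k^z;g_k^h)$ and $\xi_k=(\xi_k^y;\xi_k^z)$, and add independent copies $g_L,\xi_{-1}$. By the law of large numbers, $g_k^z/\sqrt r$ and $\xi_{k-1}^z/\sqrt r$ are asymptotically orthonormal, and $\|\xi_k^y\|^2/p\to1$. Also, uniformly for bounded $\tau$,

$$\frac1m\min_{v_k}\|\tau g_k^h-v_k\|^2\to\varepsilon(\tau^2+w_k^2)+(1-\varepsilon)\,\mathbb E(\tau|g|-(1-\eta)w_k)_+^2 \tag{9}$$

in probability. For $\eta=0$, the limit is $J_\varepsilon(\tau,w_k)$.

(a) Choose $\eta>0$ so that $H_k<0$ still holds when $J_\varepsilon$ is replaced by the limit in (9). Set $\mu_k=\rho(a_kg_k^z+b_k\xi_{k-1}^z)$. Since $F_k<0$, with probability tending to one we can take $\lambda_k$ to be $c_k\xi_k^y$ plus a vector orthogonal to $\xi_k^y$, so that $\|q_k\|=\tau_k\sqrt n$. Choose $v_k$ optimally, and take $K$ large enough to contain this point.

After normalization, the two terms in (8) converge to $\sqrt{E_k}$ and $(\delta c_k+\rho\gamma b_{k+1})/\sqrt\nu$. The inequality $H_k<0$ implies that the first is smaller. Thus $\mathcal E^{\rm aux}=0$ with probability tending to one.

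(b) Let $\zeta>\liminf\mathbb E\mathcal E$. Along a subsequence, $\mathcal E^{\rm aux}\le\zeta$ with probability bounded below. Take a minimizer on this event. Let $(a_k,b_k)$ be the coefficients of the projection of $\mu_k/\rho$ on the span of $g_k^z,\xi_{k-1}^z$. Let $c_k$ be the coefficient of the projection of $\lambda_k$ on $\xi_k^y$.

These coefficients are bounded independently of $L$. Since projections do not increase norms, a limit point satisfies

$$F_k\le0,\qquad\sqrt{E_k}\le(\delta c_k+\rho\gamma b_{k+1})/\sqrt\nu+\zeta.$$

Replacing the coefficients by their absolute values preserves both inequalities. The choice $\kappa_k=\sqrt{E_k/\nu}$ gives $H_k\le2\zeta\sqrt{E_k}$. Let $\zeta$ decrease to $\liminf\mathbb E\mathcal E$ and use compactness. ∎

The paths of Definition 1 parametrize Lagrange multipliers for these inequalities.

**Lemma 5.** Let $L=N$, with both ends closed.

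(a) For every path, with $\alpha_k=\beta_k(\delta+\gamma f_{k+1})/\nu$, we have at every point

$$\sum_k(\alpha_kF_k+\beta_kH_k)\ge\sum_k\beta_kw_k^2\,\Phi_\varepsilon(\delta_k).$$

(b) If $\varepsilon<\varepsilon_N$, a strict solution exists.

*Proof.* For arbitrary positive $\alpha_k,\beta_k$, let $\Lambda=\sum_k(\alpha_kF_k+\beta_kH_k)$. Put $f_0=1$, $f_N=0$, and

$$f_k=\frac{\rho^2\alpha_{k-1}}{\beta_k+\rho^2\alpha_{k-1}},\qquad0<k<N.$$

Completing squares in $a,b,c$, whose minimizers are nonnegative, gives

$$\min_{a,b,c}\Lambda=\sum_k\beta_k\kappa_k^2\Big[\nu-\frac{\beta_k(\delta+\gamma f_{k+1})}{\alpha_k}\Big]+\sum_k\Big[\beta_kJ_\varepsilon(\tau_k,w_k)-(\nu\alpha_k-\gamma f_k\beta_k)\tau_k^2\Big]. \tag{10}$$

Call the multipliers *balanced* if $\nu\alpha_k=\beta_k(\delta+\gamma f_{k+1})$ for all $k$. In that case $\beta_{k+1}=\beta_k\vartheta(f_{k+1})$. Up to scale, balanced multipliers are therefore exactly those associated with paths in (a). For them the first sum in (10) vanishes, and

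$$\inf\Lambda=\sum_k\beta_kw_k^2\,\Phi_\varepsilon(\delta_k). \tag{11}$$

This proves (a).

For (b), observe that $F_k$ and $H_k$ are convex in the *squares* of the variables. This holds because $-\sqrt{xy}$ and $(\sqrt x\,|g|-w)_+^2$ are convex for $x,y\ge0$. Suppose there is no strict solution. The convex theorem of the alternative [22, Thm. 21.1] gives nonnegative multipliers, not all zero, with $\Lambda\ge0$ everywhere. Some $\beta_k$ is positive, since otherwise $\Lambda\to-\infty$ as all $\tau_k\to\infty$.

Replace $\varepsilon$ by some $\varepsilon'\in(\varepsilon,\varepsilon_N)$. By (1), we now have $\inf\Lambda>0$. Add a small multiple of the multipliers of the linear path, for which (11) is finite. All multipliers are then positive, and still $\Lambda\ge0$. Consequently each bracket in the first sum of (10) is nonnegative, and so is the second sum.

For $k=N-1,\dots,0$ in turn, increase $\beta_k$ until its bracket vanishes. This leaves later brackets unchanged. It lowers $f_k$ when $k>0$, so the preceding bracket stays nonnegative. The second sum does not decrease, because $J_{\varepsilon'}\ge0$ and $f_k\beta_k$ increases with $\beta_k$. We arrive at balanced multipliers with $\Lambda\ge0$. By (11), $M_N(\varepsilon')\ge0$, contradicting $\varepsilon'<\varepsilon_N$. ∎

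### D. The Threshold

**Theorem 1 (Exact phase transition).** In the model of Section II-C, fix $N\ge1$ and positive weights. If $\varepsilon<\varepsilon_N$, then $(D_w)$ succeeds w.h.p. If $\varepsilon>\varepsilon_N$, then $(D_w)$ fails w.h.p.

*Proof.* Use the window $[0,N]$ with both ends closed, and let $S_k=\operatorname{supp}u_k$.

Suppose $\varepsilon<\varepsilon_N$. By (2), $N(\delta-\varepsilon)>\gamma$, so (6) applies. By Lemmas 5(b), 4(a) and 2, there are $\eta>0$ and $K$ such that w.h.p. some $Q\in\mathcal Q$ has residuals at most $\zeta\sqrt m$, where

$$\zeta=\frac{\eta\min w_k}{2C_0(1+\rho)}.$$

For every null trajectory, (4) and (6) give

$$\begin{aligned}
\sum_kw_k(\|u_k+h_k\|_1-\|u_k\|_1)&\ge\sum_k\langle v_k,h_k\rangle+\eta\sum_kw_k\|(h_k)_{S_k^c}\|_1\\
&\ge\frac{\eta\min w_k}{2C_0}\sqrt m\,\Big(\sum_k\|z_k\|+\sum_k\|h_k\|\Big).
\end{aligned}$$

Every other feasible pair thus has strictly larger cost.

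Suppose $\varepsilon>\varepsilon_N$. Take $\eta=0$ and $K=K_0\max w_k$. Some path has $\sum_k\beta_kw_k^2\Phi_\varepsilon(\delta_k)>0$. Lemmas 4(b) and 5(a) give

$$B\Big(\sum_k\beta_k\Big)\liminf\mathbb E\mathcal E\ge\sum_k\beta_kw_k^2\,\Phi_\varepsilon(\delta_k). \tag{12}$$

By Lemma 2, $\mathcal E>0$ w.h.p. By Corollary 1(b), a certificate for the true pair would w.h.p. lie in $\mathcal Q$ and give $\mathcal E=0$. Hence w.h.p. no certificate exists. ∎

## IV. INTERPRETABLE CONDITIONS FOR RECOVERY

The necessary and the sufficient condition of [1] concern the subspaces $\ker C\Psi$ and $(C\Psi)^{-1}CA\ker C$. In our model these are uniformly random subspaces of codimensions $p$ and $(2p-n)_+$. For typical inputs, they correspond to the thresholds $\varepsilon_{\rm DT}(\delta)$ and $\varepsilon_{\rm DT}(\delta-\gamma)$. We now compare these with $\varepsilon_N$.

### A. A Necessary Condition

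Inequality (2) says that the $p(N+1)-n$ equations left after eliminating $x_0$ must supply $m\,\delta_{\rm DT}(\varepsilon)$ equations per input. This count suggests that the cost of the unknown state vanishes as $N$ grows. For $(D_1)$ it does not.

**Proposition 1.** For $(D_1)$, $\sup_N\varepsilon_N<\varepsilon_{\rm DT}(\delta)$.

*Proof.* The case $N=1$ follows from (2). For $N\ge2$, choose $f\in(0,1)$ with $\vartheta(f)<1$, and use the path $f_1=\dots=f_{N-1}=f$. It has $\delta_k\le\delta$ for all $k$. For $\varepsilon\le\varepsilon_{\rm DT}(\delta)$ we have $\Phi_\varepsilon(\delta)\le0$, so

$$\sum_k\beta_k\Phi_\varepsilon(\delta_k)\ge\Phi_\varepsilon(\delta-\gamma(1-f))+\frac{\vartheta(f)}{1-\vartheta(f)}\,\Phi_\varepsilon(\delta).$$

The right side does not depend on $N$ and is positive at $\varepsilon=\varepsilon_{\rm DT}(\delta)$. By continuity it is positive at some smaller $\varepsilon$, which bounds all these $\varepsilon_N$. ∎

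### B. A Sufficient Condition

The sufficient condition of [1] cannot hold in our model when $2p\le n$. Linear sparsity is nevertheless recoverable as soon as the outputs outnumber the states by a linear margin.

**Proposition 2.** For $(D_1)$, the following hold.

(a) $\varepsilon_N>0$ if and only if $N\delta>\gamma$.

(b) $\varepsilon_1=\varepsilon_{\rm DT}(\delta-\gamma)$, and $\varepsilon_2>\varepsilon_1$ if $\delta>\gamma$.

*Proof.* (a) Necessity is (2). If $N\delta>\gamma$, apply (6) with empty $S_k$ and a small auxiliary sparsity level. For any sets $S_k$ of size $s$, it gives

$$\sum_k\|(h_k)_{S_k}\|_1\le C_0\sqrt{s/m}\,\sum_k\|h_k\|_1.$$

It also shows that $h=0$ forces $z=0$. For $s<m/(4C_0^2)$, this is the nullspace property together with observability, so $(D_1)$ succeeds for every input with $s$ nonzero entries per step [1, Thm. 2]. Theorem 1 then gives $\varepsilon_N>0$.

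(b) For $N=1$, the only path has $\delta_0=\delta-\gamma$. For $N=2$, the ratio in Definition 1 is an average of $\Phi_\varepsilon(\delta-\gamma+\gamma f_1)$ and $\Phi_\varepsilon(\delta-\gamma f_1)$. It extends continuously to $f_1\in\{0,1\}$, with value $\Phi_\varepsilon(\delta)$. At $\varepsilon=\varepsilon_1$ it is negative on all of $[0,1]$. By compactness it stays negative for slightly larger $\varepsilon$. ∎

### C. Tight Cases

With suitable weights, the program does as well as basis pursuit with an unstructured Gaussian matrix of size $(p(N+1)-n)\times Nm$.

**Proposition 3.** Equality holds in (2) for the weights

$$w_k^2=\rho^{-2k}\binom{N-1}{k}\prod_{j=1}^k\Big(1-\frac{j\gamma}{N\nu}\Big)^{-1}.$$

These weights therefore maximize the threshold.

*Proof.* These are the weights $w_k=\beta_k^{-1/2}$ of the linear path. Let $\tau_*$ attain the minimum defining $\delta_{\rm DT}(\varepsilon)$. Put $\tau_k=\tau_*w_k$, $\tau_N=0$ and $\ell_k=(\delta+\gamma f_{k+1})/\nu$. Set

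$$\kappa_k=\sqrt{\ell_k}\,\tau_k,\quad c_k=\frac{\tau_k}{\sqrt{\ell_k}},\quad a_k=(1-f_k)\tau_k,\quad b_k=\sqrt{f_k(1-f_k)}\,\tau_k. \tag{13}$$

The definition of $\vartheta$ gives $\rho^2(1-f_{k+1})\tau_{k+1}^2=f_{k+1}\tau_k^2/\ell_k$. Substituting,

$$F_k=0,\qquad H_k=\tau_k^2\,(\delta_{\rm DT}(\varepsilon)-\delta_k). \tag{14}$$

If $\varepsilon<\varepsilon_{\rm DT}(\delta-\gamma/N)$, slightly increasing $\tau_0,\dots,\tau_{N-1}$ with the other variables fixed yields a strict solution. Lemma 5(a) then gives $M_N(\varepsilon)\le0$, and so $\varepsilon\le\varepsilon_N$. ∎

## V. LONG HORIZONS AND RECOVERY WITH DELAY

We now take $w_k=1$ and allow $N$ to grow with $m$. All constants in this section, including the implicit lower bound on $m$, are independent of $N$.

**Theorem 2 (Long-horizon threshold).** In the model of Section II-C, the limit $\varepsilon_\infty=\lim_N\varepsilon_N$ exists, equals $\sup_N\varepsilon_N$, and satisfies

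$$\varepsilon_{\rm DT}(\delta-\gamma)<\varepsilon_\infty<\varepsilon_{\rm DT}(\delta).$$

For $\varepsilon\ne\varepsilon_\infty$, there are $N_0$ and $c>0$ such that the following hold for all large $m$ and all $N\ge N_0$.

1. If $\varepsilon<\varepsilon_\infty$, then $(D_1)$ succeeds with probability at least $1-Ne^{-cm}$.
2. If $\varepsilon>\varepsilon_\infty$, then $(D_1)$ fails with probability at least $1-e^{-cm}$.

*Proof.* We first prove failure for $\varepsilon>\liminf\varepsilon_N$. There are $\iota>0$ and arbitrarily large $L$ with $M_L(\varepsilon)\ge\iota$. Take $\eta=0$ and $K=K_0$, and let superscripts indicate closed or free ends. Taking the supremum over paths in (12) gives $\liminf\mathbb E\mathcal E^{cc}\ge\iota/B$, with $B$ independent of $L$.

Let $Q$ and $Q'$ attain $\mathcal E^{cf}$ and $\mathcal E^{fc}$. Define $\mu_0''=0$ and

$$(q_k'',v_k'')=\Big(1-\frac{k+1}L\Big)(q_k,v_k)+\frac{k+1}L\,(q_k',v_k').$$

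This sequence is admissible with both ends closed. Its $k$th residual is a convex combination of $e_k$ and $e_k'$, plus $((\mu_k'-\mu_k)/(\rho L);0)$. Hence

$$\mathcal E^{cc}\le\mathcal E^{cf}+\mathcal E^{fc}+\frac{2K}{\rho L}.$$

Fix such an $L$ with $2K/(\rho L)\le\iota/(2B)$. For every large $m$, one of $\mathbb E\mathcal E^{cf}$ and $\mathbb E\mathcal E^{fc}$ exceeds $\iota/(5B)$. By Lemma 2, the corresponding quantity is positive w.h.p. On the event of Corollary 1(b), however, a certificate for the true pair at any horizon $N\ge L$ gives $\mathcal E^{cf}=0$ on the first $L$ steps and $\mathcal E^{fc}=0$ on the last $L$ steps. This proves failure.

Next, partition the horizon into blocks. A null trajectory restricts to a null trajectory on each block, and the cost is additive. Success on every block therefore implies success on the whole horizon.

If $\liminf\varepsilon_N<\varepsilon<\varepsilon_L$ for some $L$, the program would both succeed and fail w.h.p. at a large multiple of $L$. Hence $\sup\varepsilon_N=\liminf\varepsilon_N$, and the limit exists.

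If $\varepsilon<\varepsilon_\infty$, choose $L$ with $\varepsilon<\min(\varepsilon_L,\varepsilon_{L+1})$. Every $N\ge L^2$ is a sum of copies of $L$ and $L+1$, so Theorem 1 and a union bound prove success. The strict inequalities follow from Propositions 1 and 2. ∎

The last theorem shows where the errors lie when $\varepsilon_\infty<\varepsilon<\varepsilon_{\rm DT}(\delta)$.

**Theorem 3 (Interior threshold).** In the model of Section II-C, let $\varepsilon\ne\varepsilon_{\rm DT}(\delta)$. There are $\ell,C,c>0$ such that, for all large $m$ and all $N\ge\ell$, the following hold with probability at least $1-Ne^{-cm}$ for every solution of $(D_1)$, with states $\hat x_k$ and inputs $\hat u_k$.

1. If $\varepsilon<\varepsilon_{\rm DT}(\delta)$, then for $0\le k<N$,
$$\|\hat x_k-x_k\|+\|\hat u_k-u_k\|\le C\,2^{-\min(k,N-k)/\ell}\,\frac{\|U_N\|_1}{\sqrt m}.$$
2. If $\varepsilon>\varepsilon_{\rm DT}(\delta)$, then every $\ell$ consecutive steps contain at least $cm$ nonzero entries $u_{k,i}$ with $\operatorname{sign}\hat u_{k,i}\ne\operatorname{sign}u_{k,i}$.

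*Proof.* The function $\vartheta$ decreases from $\infty$ to $0$, so $\vartheta(\bar f)=1$ for some $\bar f\in(0,1)$. We use windows with two free ends. Let $(z,h)$ be the error of the solution, and let $(\hat q,\hat\mu,\hat v)$ be its certificate. By Corollary 1(b), $\|\hat q_k\|\le K_0\sqrt m$.

1) Use (13) with $f_k=\bar f$ and $\tau_k=\tau_*$ for all $k$. Then (14) holds with $\delta_k=\delta$, and a slight increase in $\tau$ gives a constant strict solution. By Lemmas 4(a) and 2, there are $\eta>0$ and $K$ with the following property. For any fixed $\ell$, with probability at least $1-Ne^{-cm}$, every window of length $2\ell$ has an admissible dual sequence whose residuals are at most $\eta\sqrt m/(2C_0(1+\rho))$.

Monotonicity of the subdifferential, together with the margin $\eta$, gives

$$\langle\hat v_k-v_k,h_k\rangle\ge\eta\|(h_k)_{S_k^c}\|_1,\qquad S_k=\operatorname{supp}u_k.$$

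Fix $L$ with $L(\delta-\varepsilon)>\gamma$. Apply (4) to both dual sequences, subtract, and use (6). For $\ell\le j\le N-\ell$ and $L\le i\le\ell$, this gives

$$\sum_{k=j-i}^{j+i}\|z_k\|+\sum_{k=j-i}^{j+i-1}\|h_k\|\le C_1(\|z_{j-i}\|+\|z_{j+i}\|), \tag{15}$$

where $C_1>1$ does not depend on $\ell$.

Put $Z_i=\sum_{|k-j|\le i}\|z_k\|$. Then (15) implies $Z_{i-1}\le(1-1/C_1)Z_i$. For a large fixed $\ell$,

$$\|z_j\|\le(2\ell+1)(1-1/C_1)^{\ell-L}\max_{|k-j|\le\ell}\|z_k\|\le\tfrac12\max_{|k-j|\le\ell}\|z_k\|.$$

Iterating gives $\|z_j\|\le2^{-\lfloor\min(j,N-j)/\ell\rfloor}\max_k\|z_k\|$. Optimality gives $\sum_k\|h_k\|_1\le2\|U_N\|_1$, so (6) bounds every $\|z_k\|$ and $\|h_k\|$ by $2C_0\|U_N\|_1/\sqrt m$. This proves the bound for the states, and for the inputs within $\ell$ steps of an end. The bound for the other inputs follows from (15).

2) Take a window of length $\ell$, with $\eta=0$ and $K=K_0$. Use the constant multipliers $\beta_k=1$ and $\alpha_k=\alpha=(\delta+\gamma\bar f)/\nu\le1$. After two boundary terms are added, the completion of squares in (10) applies with every $f_k=\bar f$. It gives

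$$\sum_{k<\ell}(\alpha F_k+H_k)+\rho^2\alpha\gamma a_0^2+\gamma b_\ell^2\ge\ell\,\Phi_\varepsilon(\delta).$$

By Lemma 4(b),

$$B\liminf\mathbb E\mathcal E\ge\Phi_\varepsilon(\delta)-\gamma(1+\rho^2)B^2/\ell,$$

which is positive for large $\ell$. By Lemma 2 and a union bound, $\mathcal E\ge\zeta$ on every window, for some fixed $\zeta>0$.

Suppose the solution misses $t$ signs on a window. Correcting those $t$ entries of $\hat v$ produces an element of $\mathcal Q$ with residuals at most $2\sqrt t$. Hence $t\ge\zeta^2m/4$. ∎

## VI. CONCLUSIONS AND FUTURE WORK

For Gaussian systems with random sparse inputs, we have determined when $\ell_1$-minimization recovers the state and the inputs. At long horizons, $(D_1)$ has three phases. Recovery is exact below $\varepsilon_\infty$. Between $\varepsilon_\infty$ and the static threshold it fails, with errors that decay exponentially away from the ends of the horizon. Above the static threshold, a positive fraction of the signs is wrong throughout. The weights of Proposition 3 raise the threshold for exact recovery to a value that tends to the static one as $N$ grows.

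These results are asymptotic and concern noiseless outputs and typical inputs. They do not give the exact threshold for the uniform notion of recoverability in [1]. Two further directions are non-Gaussian or structured state matrices, for which Lemma 3 would need a substitute, and supports that persist over time.
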